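\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\HR}{\mathcal{H}_{\mathrm{R}}^{g}}
\newcommand{\HST}{\mathcal{H}_{\mathrm{ST}}^{g}}
\newcommand{\HHB}{\mathcal{H}_{\mathrm{HB}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jk}{\overline{\jmath}_k}
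\DeclareMathOperator{\cch}{\overline{co}}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\proj}{proj}

\title{\bf Removing Timescale Separation from Asymptotic Simulations of Hybrid Inclusions with a Unique Fast Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions are given under which the second step size of two-timescale stochastic approximation can be eliminated without changing the limiting dynamics. The setting is a singularly perturbed hybrid inclusion that can always flow or jump and never jumps twice in a row. Its fast vector field is seen only through noisy samples, and lies in a known compact family of continuous fields, each with a unique fast equilibrium. A well-posed, finite-dimensional hybrid inclusion with no small parameter is constructed, which can be simulated with one step size and one sample per step. Each of its asymptotic simulations whose slow iterates approach a prescribed compact set recovers the reduced system exactly. Derivative samples, Lipschitz continuity, and stability of the fast or reduced dynamics are not required. The general construction is an existence result; for Lipschitz, contractive fields an explicit recursion is given. When the fast variable estimates a mean from a bounded, convex, symmetric family, equicontinuity of that family is shown to be necessary and sufficient for causal estimation under the single-timescale noise condition. As an application, a safeguarded hybrid heavy ball method with steps of order $1/k$ converges almost surely under integrable, stationary ergodic gradient samples, for smooth costs whose critical points are minimizers. With the same slow steps, the standard two-timescale recursion can diverge for every choice of fast steps.
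\end{abstract}

\section{Introduction}

This work asks whether the second timescale in the asymptotic simulations of Crisafulli and Teel \cite{CT} is needed. Their motivating problem is to simulate a hybrid system whose data, including the flow and jump sets, depend on a quantity that cannot be measured. Typically this is the solution $y=\lambda(x)$ of an equation $g(x,y)=0$, where only noisy samples of $g$ are available. A raw sample cannot be substituted into a jump condition. The usual recursive estimate, run with step sizes proportional to those of $x$, lags behind $\lambda(x)$ and in general produces different limiting dynamics. The established remedy, due to Borkar \cite{Borkar97}, is to use slow and fast step sizes with $h_{s,k}/h_{f,k}\to0$. This remains the standing hypothesis in \cite{CT,Borkar24,Mahadevan}.

Theorems~\ref{thm:transfer} and~\ref{thm:general} provide a different remedy. Suppose that $g$ lies in a known compact family of continuous fields with unique zeros, that the system can always flow or jump but never jumps twice in a row, and that the slow iterates approach a known compact set. Then the fast dynamics can be replaced by a time-invariant inclusion with locally bounded velocities, driven linearly by the samples, whose output in the limit \emph{equals} $\lambda(x)$ at all times other than the instant after a jump. All variables share one step size, and the single-timescale theory of Goebel and Teel \cite{GT} delivers the reduced system itself. Jumps are allowed to change $\lambda(x)$. Systems without jumps are included, so the result also applies to the classical setting of \cite{Borkar97}.

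Earlier single-timescale methods use more information or more structure. Those of \cite{GRW,Rusz,CSY} correct the estimate with sampled Jacobians or with two evaluations of the same sample. The analysis of \cite{ShenChen} needs a smooth equilibrium map, strongly monotone fast dynamics, and slow dynamics of monotone or gradient type. None of these is assumed in Theorems~\ref{thm:transfer} and~\ref{thm:general}.

The idea that a discontinuous filter with bounded velocities can be exact is due to Levant \cite{Levant98}. The closest earlier result is that of Levant and Livne \cite{LevantLivne}, who recover a signal with a known Lipschitz bound from noise that is small only on average. The explicit recursion in Theorem~\ref{thm:explicit} combines a version of their filter with a normalized flow as in \cite{Cortes}. Theorem~\ref{thm:general} requires another construction, since $\lambda$ need not be Lipschitz and the fast flow need not lead to it. Exactness immediately after initialization, which is needed here after every jump, was obtained for differentiators in \cite{SeeberHaimovich} by storing a window of the input.

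With one step size, the noise has to average out only on the slow timescale. The price is prior knowledge of a modulus of continuity. Theorem~\ref{thm:necessary} shows that, for the estimation of a mean from a bounded, convex, symmetric family, no causal algorithm can avoid this price.

Section~\ref{sec:example} treats the heavy ball example of \cite{CT} under stationary ergodic data with only a first moment. Set-valued fast dynamics and multiple fast equilibria, which \cite{CT} allows, are not covered here, and no convergence rates are claimed. All proofs except that of the example are in the Appendix.

\emph{Notation:} $|\cdot|$ is the Euclidean norm, $\Ball$ is its closed unit ball, $\cch$ is the closed convex hull, and $\proj_Y$ is the projection onto a closed convex set $Y$. For $z\ne0$, let $\sgn z:=z/|z|$ and $\Sgn z:=\{\sgn z\}$; let $\sgn0:=0$ and $\Sgn0:=\Ball$. A \emph{modulus} is a continuous, concave, nondecreasing $\sigma:\R_{\ge0}\to\R_{\ge0}$ with $\sigma(0)=0$; it is subadditive. A path $p$ \emph{has modulus} $\sigma$ if $|p(t)-p(s)|\le\sigma(|t-s|)$ for all $s,t$.

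\section{Hybrid Inclusions}

Following \cite{GST}, the hybrid inclusion $\Hcal=(C,F,D,G)$ is
\[
x\in C\quad \dot x\in F(x),\qquad\qquad x\in D\quad x^+\in G(x).
\]
A solution $\psi(t,j)$ is parametrized by the flow time $t$ and the number of jumps $j$, and is \emph{complete} if $t+j$ is unbounded on its domain. The map $F_C$ equals $F$ on $C$ and is empty elsewhere, and $G_D$ is defined in the same way.

\begin{assumption}[{\cite[Assumption~6.5]{GST}}]\label{ass:basic}
$C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$.
\end{assumption}

\begin{definition}
A compact set $K$ is \emph{weakly invariant} if, given $x\in K$ and $T>0$, some complete solution with range in $K$ passes through $x$ at a time $(t,j)$ with $t+j\ge T$. It is \emph{internally chain transitive} if, given $T,\eps>0$, any point of $K$ can be joined to any other by finitely many solution segments in $K$, each of length $t+j\ge T$, with a gap of at most $\eps$ after each segment.
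\end{definition}

\section{Asymptotic Simulations of Hybrid Inclusions}

The material in this section is from \cite[Sec.~5]{GT}; see also \cite[Sec.~III]{CT}.

\subsection{Hybrid Sequences}

A \emph{hybrid sequence} $\phi$ is indexed by a path in $\Z_{\ge0}^2$ that starts at $(0,0)$ and moves by \emph{flow steps} $(k,j)\to(k+1,j)$ and \emph{jumps} $(k,j)\to(k,j+1)$. It is \emph{complete} if this path is infinite, and $\omega(\phi)$ is then its set of accumulation points. If the $(k+1)$st flow step starts at $(k,\jk)$, we write $\phi_k:=\phi(k,\jk)$.

\subsection{Asymptotic Simulations}

Step sizes $\{h_k\}_{k\ge1}$ are \emph{admissible} if they are positive, tend to zero, and are not summable. We also take $h_k\le1$ throughout. Put $t_k:=h_1+\dots+h_k$. The \emph{duration} of a set of flow steps is the sum of their step sizes. A sequence $\{v_k\}$ in a normed space is \emph{negligible} for $\{h_k\}$ if it satisfies the condition of Kushner and Clark \cite{KC}:
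\begin{equation}\label{eq:KC}
\lim_{k\to\infty}\ \sup_{l\ge k,\ t_l-t_k\le T}\ \Bigl|\sum_{i=k+1}^{l}h_iv_i\Bigr|=0\qquad\forall T>0 .
\end{equation}

\begin{definition}\label{def:sim}
Let $\phi$ be a bounded, complete hybrid sequence and let $\{h_k\}$ be admissible. The pair $(\phi,\{h_k\})$ is an \emph{asymptotic simulation} of $\Hcal$ if the following hold.
\begin{enumerate}
\item If there are infinitely many flow steps, there is a bounded sequence $\{f_k\}$ such that all accumulation points of $(\phi_k,f_k)$ lie in $\graph(F_C)$ and the errors $v_{k+1}:=(\phi(k+1,\jk)-\phi_k)/h_{k+1}-f_k$ are negligible.
\item If there are infinitely many jumps, all accumulation points of the pairs $(\phi(k,j),\phi(k,j+1))$ lie in $\graph(G_D)$.
\end{enumerate}
\end{definition}

\begin{proposition}[{\cite[Thm.~5.1]{GT}}]\label{prop:GT}
If $\Hcal$ satisfies Assumption~\ref{ass:basic} and $(\phi,\{h_k\})$ is an asymptotic simulation of $\Hcal$, then $\omega(\phi)$ is nonempty, compact, weakly invariant, and internally chain transitive.
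\end{proposition}

\section{Single-Timescale Asymptotic Simulations}

\subsection{Two-Timescale and Reduced Systems}

Let $x\in\R^n$ be the slow state and $y\in\R^m$ the fast state of
\begin{equation}\label{eq:TT}
\begin{aligned}
(x,y)&\in C &\quad \dot x&\in F(x,y), &\quad \eps\dot y&=g(x,y),\\
(x,y)&\in D & x^+&\in G(x,y), & y^+&=y .
\end{aligned}
\end{equation}
Fix a nonempty compact set $X\subset\R^n$, a nonempty compact convex set $Y\subset\R^m$, and a number $S>0$. A \emph{fast field} is a continuous map $g:\R^n\times Y\to\R^m$ such that, for each $x\in X$, the map $g(x,\cdot)$ has exactly one zero $\lambda_g(x)$ in $Y$. The function $\lambda_g$ has a compact graph and is therefore continuous.

\begin{assumption}\label{ass:slow}
The slow data of \eqref{eq:TT} have the following properties.
\begin{enumerate}
\item[(a)] $C$ and $D$ are closed and $C\cup D=\R^{n+m}$. The maps $F,G:\R^{n+m}\rightrightarrows\R^n$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values, and $G$ has nonempty values on $D$.
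\item[(b)] $F(X\times\R^m)\subset S\Ball$.
\item[(c)] $G(D)\times\R^m$ does not meet $D$.
\end{enumerate}
\end{assumption}

Item (b) can be arranged by saturating the second argument of $F$ outside a ball that contains the values of $\lambda_g$. Item (c) excludes a second jump that would have to be decided before any sample is taken at the new state. A timer such as the one in \cite[Sec.~V]{CT} enforces it.

The system to be recovered is the \emph{reduced system} $\HR$,
\[
x\in C_{\rm R}\quad \dot x\in F(x,\lambda_g(x)),\qquad\qquad
x\in D_{\rm R}\quad x^+\in G(x,\lambda_g(x)),
\]
where $C_{\rm R}:=\{x\in X:(x,\lambda_g(x))\in C\}$ and $D_{\rm R}:=\{x\in X:(x,\lambda_g(x))\in D\}$. It satisfies Assumption~\ref{ass:basic}, and it is the reduced system of \cite{CT} for the choice $\Lambda=\lambda_g$.

\subsection{Tracking System}

The fast dynamics will be replaced by a system with input $u\in\R^m$ and output $y$,
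\begin{equation}\label{eq:tracker}
w\in W\qquad \dot w\in -w+A(w)+Bu,\qquad y=\Pi(w).
\end{equation}

\begin{definition}\label{def:tracker}
System \eqref{eq:tracker} is a \emph{tracker} of dimension $d$ if
\begin{enumerate}
\item $W\subset\R^d$ is nonempty and closed, $B\in\R^{d\times m}$, and $\Pi:W\to Y$ is continuous;
\item $A:W\rightrightarrows\R^d$ is outer semicontinuous with nonempty convex values, and $\bar A:=\cch A(W)$ is bounded;
\item for every constant input and every initial point in $W$, there is a solution on $[0,\infty)$.
\end{enumerate}
It is \emph{exact} for a fast field $g$ if, for every $S$-Lipschitz path $x:(-\infty,0]\to X$, every bounded solution on $(-\infty,0]$ with $u=g(x,\Pi(w))$ satisfies $\Pi(w(0))=\lambda_g(x(0))$.
\end{definition}

A tracker has no access to $x$ or to the step sizes, and it learns about $g$ only through the additive term $Bu$. Item 3 prevents the constraint $w\in W$ from producing exactness by terminating the solutions that make a wrong choice.

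\subsection{Single-Timescale System}

A jump may change $\lambda_g(x)$, and the tracker must then recover in zero time. For this purpose, introduce $\tau\in[0,1]$, which is reset to zero at jumps, and replace $w$ by $\zeta=\tau w$. The pair $(\tau,\zeta)$ lies in the closed set
\[
Z:=\{(\tau,\tau w):0<\tau\le1,\ w\in W\}\cup(\{0\}\times\R^d).
\]
On $Z$, put $\hat\Pi:=\{\Pi(\zeta/\tau)\}$ and $\hat A:=A(\zeta/\tau)$ if $\tau>0$, and put $\hat\Pi:=Y$ and $\hat A:=\bar A$ if $\tau=0$. Let $\hat C$ and $\hat D$ be the sets of $(x,\tau,\zeta)\in\R^n\times Z$ for which $\{x\}\times\hat\Pi$ meets $C$ and $D$, respectively. The \emph{single-timescale system} $\HST$ is
\begin{equation}\label{eq:ST}
\begin{aligned}
(x,\tau,\zeta)&\in\hat C\quad
\begin{cases}
\dot x\in\cch F(x,\hat\Pi)\\
\dot\tau=1-\tau\\
\dot\zeta\in-\zeta+\hat A+B\cch g(x,\hat\Pi)
\end{cases}\\
(x,\tau,\zeta)&\in\hat D\quad\ \ x^+\in G_D(x,\hat\Pi),\quad \tau^+=0,\quad \zeta^+=0 .
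\end{aligned}
\end{equation}
The maps $\hat\Pi$ and $\hat A$ are bounded and outer semicontinuous. Hence Assumption~\ref{ass:slow} implies that $\HST$ satisfies Assumption~\ref{ass:basic}. In particular, its velocities are locally bounded even at $\tau=0$. If there are no jumps, one may take $\tau\equiv1$.

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{ass:slow} hold and let the tracker be exact for $g$. Let $(\phi,\{h_k\})$ be an asymptotic simulation of $\HST$ whose $x$-component $\phi_s$ satisfies $\omega(\phi_s)\subset X$. Then $\Pi(\zeta/\tau)=\lambda_g(x)$ at every point of $\omega(\phi)$ with $\tau>0$, and $(\phi_s,\{h_k\})$ is an asymptotic simulation of $\HR$.
\end{theorem}

The theorem covers every such asymptotic simulation, so it does not rely on a separation hidden in the discretization. A concrete simulator is obtained as follows. Given $w\in W$, $u\in\R^m$, and $\alpha\in(0,1]$, a \emph{tracker step} is a point
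\begin{equation}\label{eq:step}
w^+=w+\alpha(a+Bu-w)\in W
\end{equation}
of one of two kinds. In an \emph{Euler step}, $a\in A(w)$. In a \emph{hold step}, $w^+$ is the value at time $-\log(1-\alpha)$ of a solution of \eqref{eq:tracker} from $w$ with constant input $u$, or an $\omega$-limit point of such a solution if $\alpha=1$. Hold steps always exist. By variation of constants they have the form \eqref{eq:step}, with $a$ in the closed convex hull of the values of $A$ along the solution. With $y=\Pi(w)$, the simulator is
\begin{equation}\label{eq:simulator}
\begin{aligned}
(x,y)&\in C\quad
\begin{cases}
x^+\in x+h_{k+1}\bigl(F(x,y)+v_{s,k+1}\bigr)\\
\tau^+=\tau+h_{k+1}(1-\tau)\\
w^+\text{ is a tracker step with }\alpha=h_{k+1}/\tau^+,\ u=g(x,y)+v_{f,k+1}
\end{cases}\\
(x,y)&\in D\quad\ \ x^+\in G(x,y),\quad\tau^+=0,\quad w^+=w .
\end{aligned}
\end{equation}
Here $v_s$ and $v_f$ are the sampling errors. Since $(1-h_{k+1})\tau=\tau^+-h_{k+1}$, the tracker step is equivalent to
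\begin{equation}\label{eq:zeta}
\zeta^+=\zeta+h_{k+1}(a+Bu-\zeta).
\end{equation}
Thus $x$, $\tau$, and $\zeta$ use the same step size. The division $w=\zeta/\tau$ has the form of the bias correction in \cite{Adam}. By a solution of \eqref{eq:simulator} we mean a maximal one that starts in $\R^n\times[0,1]\times W$. Under Assumption~\ref{ass:slow} it has infinitely many flow steps.

\begin{lemma}\label{lem:simulator}
Let Assumption~\ref{ass:slow} hold, let $\{h_k\}$ be admissible, and let $v_s$ and $v_f$ be negligible for $\{h_k\}$. For every solution of \eqref{eq:simulator} with bounded slow iterates, $(x,\tau,\tau w)$ together with $\{h_k\}$ is an asymptotic simulation of $\HST$.
\end{lemma}

\subsection{Existence of Exact Trackers}

Because $g$ is unknown, one tracker must serve a whole family of fields.

\begin{assumption}\label{ass:family}
$\Gcal$ is a nonempty family of fast fields whose restrictions to $X\times Y$ form a compact set in the supremum norm.
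\end{assumption}

For example, fix a bound and a modulus of continuity on $X\times Y$, and a modulus $\rho$. One may take all fast fields that obey the first two and satisfy $|y-\lambda_g(x)|\le\rho(|g(x,y)|)$ on $X\times Y$. The next theorem is the main result.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:family}, there is a tracker of dimension $2m+4$ that is exact for every $g\in\Gcal$.
\end{theorem}

The proof first builds a feedback law with memory. This law keeps a box that contains $\lambda_g(x)$ and scans it at a rate that increases as the box shrinks, which forces its width to be zero. The memory is then stored in four coordinates that move with bounded speed on a compact flow set. That set is defined by infinitely many digits, so the construction is not intended for numerical use.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:slow} and~\ref{ass:family} hold, and use the tracker of Theorem~\ref{thm:general}. Let $g\in\Gcal$, let $\{h_k\}$ be admissible, and let $v_s,v_f$ be negligible for $\{h_k\}$. If the slow iterates $\phi_s$ of a solution of \eqref{eq:simulator} are bounded and $\omega(\phi_s)\subset X$, then $(\phi_s,\{h_k\})$ is an asymptotic simulation of $\HR$. In particular, $\omega(\phi_s)$ is weakly invariant and internally chain transitive for $\HR$.
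\end{corollary}

\begin{remark}
Consider a finite hierarchy of fast variables. Suppose that each level has a unique equilibrium when the slower levels are frozen and the faster ones are at equilibrium. The stacked field then has a unique zero. Subject to Assumptions~\ref{ass:slow} and~\ref{ass:family}, Corollary~\ref{cor:main} therefore merges any finite number of timescales into one.
\end{remark}

Under a contraction condition, an exact tracker can be written down. The condition covers Lipschitz fields for which $-g(x,\cdot)$ is uniformly strongly monotone, affine fields with a fixed Hurwitz matrix, and fields $g(x,y)=H(x,y)-y$ where $H(x,\cdot)$ is a uniform contraction in some norm.

\begin{assumption}\label{ass:contract}
The map $g:\R^{n+m}\to\R^m$ is continuous, and $\beta\ge1$ and $\mu,R>0$ are such that:
\begin{enumerate}
\item[(a)] $g$ is $\beta$-Lipschitz in each argument on $X\times\R^m$, and $g(x,\lambda_g(x))=0$ for a $\beta$-Lipschitz map $\lambda_g:X\to R\Ball$;
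\item[(b)] for some $\eta>0$ and some norm with $|\cdot|\le\|\cdot\|\le\beta|\cdot|$,
\[
\|y+\eta g(x,y)-\lambda_g(x)\|\le(1-\eta\mu)\|y-\lambda_g(x)\|\qquad\forall (x,y)\in X\times\R^m .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:explicit}
Let $M\ge\max\{R,\beta^2(R+\beta S)/\mu\}$ and $L\ge\beta(3M+R+S)$. Put $Y:=M\Ball$ and $\varphi(z):=9\sqrt{L\min\{|z|,3L\}}\,\sgn z$. Then
\begin{equation}\label{eq:explicit}
\dot z=-z+u-\xi-\varphi(z),\qquad
\dot\xi\in-\xi+2L\Sgn z,\qquad
\dot y\in-y+M\Sgn\xi,
\end{equation}
with state $(z,\xi,y)\in\R^m\times2L\Ball\times M\Ball$ and output $y$, is a tracker. It is exact for every $g$ that satisfies Assumption~\ref{ass:contract} with the constants $\beta,\mu,R$, and Euler steps are always available.
\end{theorem}

\subsection{Noise Conditions and Necessity of Equicontinuity}

In \cite{CT}, the fast errors must be negligible for the fast step sizes. Here they need only be negligible for the slow ones. The next two statements compare these requirements at equal slow step sizes.

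\begin{proposition}\label{prop:noise}
Let $\{h_{s,k}\}$ and $\{h_{f,k}\}$ be admissible, with $h_{s,k}/h_{f,k}\to0$.
\begin{enumerate}
\item[(a)] If this ratio is nonincreasing, every sequence negligible for $\{h_{f,k}\}$ is negligible for $\{h_{s,k}\}$.
\item[(b)] If $h_{s,k}=1/(k+k_0)$ with $k_0\ge0$, there is an i.i.d., integrable, zero-mean sequence $\{v_k\}$ with $\limsup_k h_{f,k}|v_k|=\infty$ almost surely. Consequently, if $g$ is continuous on $\R^{n+m}$ and $y_{k+1}=y_k+h_{f,k+1}(g(x_k,y_k)+v_{k+1})$, then $(x_k,y_k)$ is almost surely unbounded.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:ergodic}
Let Assumption~\ref{ass:slow} hold, let $h_k=1/(k+k_0)$ with $k_0\ge0$, and use the tracker constructed for Theorem~\ref{thm:general} or~\ref{thm:explicit}. Let $X'\subset\R^n$ be compact. Let $\{\mathbf g_k\}$ be a stationary ergodic sequence of random continuous maps $X'\times Y\to\R^m$ with $\E\sup|\mathbf g_1|<\infty$ and $\E\mathbf g_1=g$. Then, almost surely, $v_f$ is negligible along every solution of \eqref{eq:simulator} that has its slow iterates in $X'$, has negligible $v_s$, and uses the samples $u=\mathbf g_{k+1}(x_k,y_k)$.
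\end{lemma}

A two-timescale scheme is designed without a modulus of continuity for $g$. Under the weaker noise condition this is impossible, even with unlimited memory and time-varying rules.

\begin{theorem}\label{thm:necessary}
Let $X$ be convex and $\{h_k\}$ admissible. Let $\Theta$ be a nonempty convex family of continuous maps $X\to Y$ with $\Theta=-\Theta$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Theta$ is equicontinuous.
\item[(b)] Some tracker is exact for all the fields $g(x,y)=\theta(\proj_Xx)-y$, $\theta\in\Theta$.
\item[(c)] There are functions $y_k=\mathcal A_k(x_0,\dots,x_k,o_1,\dots,o_k)$ such that $y_k-\theta(x_k)\to0$ whenever $\theta\in\Theta$, $x_k\in X$, $|x_{k+1}-x_k|\le Sh_{k+1}$, and the observation errors $o_{k+1}-\theta(x_k)$ are negligible for $\{h_k\}$.
\end{enumerate}
\end{theorem}

\section{Example - Hybrid Optimization with Ergodic Data}\label{sec:example}

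We return to the optimization problem of \cite[Sec.~V]{CT}. Independent sampling from a finite sum is replaced by a stationary ergodic stream. Boundedness of the iterates is obtained from a safeguard, which uses a known bound on one sublevel set.

\subsection{Hybrid Heavy Ball Algorithm}

\begin{assumption}\label{ass:Psi}
The function $\Psi:\R^m\to\R$ is continuously differentiable, and each of its critical points is a global minimizer. A point $q_0$ and numbers $r,R>0$ and $\beta\ge1$ are known such that $\Psi(q)>\Psi(q_0)$ for $|q|\ge r$, and $\nabla\Psi$ is $\beta$-Lipschitz and bounded by $R$ on $(r+1)\Ball$.
\end{assumption}

Let $\mathcal Q^*$ be the set of minimizers, and fix $\kappa,T_0>0$. The algorithm of \cite{LeTeel}, with the timer added in \cite{CT}, is denoted by $\HHB$. Its state is $x=(q,p,s)$. It flows according to
\[
\dot q=p,\qquad\dot p=-\kappa p-\nabla\Psi(q),\qquad\dot s=\min\{1,2-s/T_0\}
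\]
when $\langle\nabla\Psi(q),p\rangle\le0$ or $s\le T_0$, and it jumps to $(q,0,0)$ when $\langle\nabla\Psi(q),p\rangle\ge0$ and $s\ge T_0$.

\subsection{Single-Timescale Stochastic Approximation}

Put $\bar r(s):=r+\max\{0,1-s/T_0\}$ and define
\begin{align*}
F(x,y)&:=\bigl(p,\ -\kappa p-\proj_{R\Ball}y,\ \min\{1,2-s/T_0\}\bigr),\\
C&:=\{\langle y,p\rangle\le0\ \text{or}\ s\le T_0\}\cap\{|q|\le\bar r(s)\},\\
D_1&:=\{\langle y,p\rangle\ge0,\ s\ge T_0,\ |q|\le r\},\qquad D_2:=\{|q|\ge\bar r(s)\},\qquad D:=D_1\cup D_2 .
\end{align*}
The map $G$ takes the value $(q,0,0)$ on $D_1$, the value $(q_0,0,0)$ on the safeguard set $D_2$, and both values on the overlap. Let
\[
X:=(r+1)\Ball\times(R/\kappa)\Ball\times[0,2T_0],\qquad S:=R/\kappa+2R+1,\qquad g(x,y):=\nabla\Psi(q)-y,
\]
and choose $M$ and $L$ as in Theorem~\ref{thm:explicit} with $\mu=1$.

\begin{assumption}\label{ass:data}
The gradient samples $\{\mathbf d_k\}$ form a stationary ergodic sequence of random continuous maps $\R^m\to\R^m$, with $\E\mathbf d_1(q)=\nabla\Psi(q)$ for all $q$ and $\E\sup_K|\mathbf d_1|<\infty$ for all compact $K$. The step sizes are $h_k=1/(k+k_0)$ with $k_0\ge\max\{\kappa,1/T_0\}$.
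\end{assumption}

Run \eqref{eq:simulator} from $x=(q_0,0,0)$, with $v_s=0$ and the Euler steps
\begin{equation}\label{eq:algorithm}
\begin{aligned}
z^+&=z+\alpha\bigl(\mathbf d_{k+1}(q)-y-\xi-\varphi(z)-z\bigr),\\
\xi^+&=\xi+\alpha(2L\sgn z-\xi),\\
y^+&=y+\alpha(M\sgn\xi-y),\qquad\qquad\alpha=h_{k+1}/\tau^+ .
\end{aligned}
\end{equation}

\begin{theorem}
Let Assumptions~\ref{ass:Psi} and~\ref{ass:data} hold. Almost surely, for every solution of this simulator, the slow iterates $\phi_s$ are bounded, $(\phi_s,\{h_k\})$ is an asymptotic simulation of $\HHB$, and $\omega(\phi_s)\subset\mathcal Q^*\times\{0\}\times[0,2T_0]$.
\end{theorem}

\begin{proof}
Items (a) and (b) of Assumption~\ref{ass:slow} hold by construction. Jumps land where $s=0$ and $|q|\le r<\bar r(0)$, which gives item (c). Assumption~\ref{ass:contract} holds with the Euclidean norm and $\eta=\mu=1$.

Since $h_k\le\min\{1/\kappa,T_0\}$, the bounds $|p|\le R/\kappa$ and $0\le s\le2T_0$ are preserved. A flow step starts with $|q|\le r+1$ and moves $q$ by at most $h_{k+1}R/\kappa$. Thus $\phi_s$ stays in a deterministic compact set, and $K:=\omega(\phi_s)\subset X$. By Lemma~\ref{lem:ergodic}, $v_f$ is almost surely negligible. Lemma~\ref{lem:simulator} and Theorems~\ref{thm:transfer} and~\ref{thm:explicit} then show that $(\phi_s,\{h_k\})$ is an asymptotic simulation of $\HR$. By Proposition~\ref{prop:GT}, $K$ is weakly invariant for $\HR$.

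Let $V:=\Psi(q)+|p|^2/2$. Along flows of $\HR$, $\dot V=-\kappa|p|^2$. Neither kind of jump increases $V$. Take a maximizer of $V$ on $K$, and a solution in $K$ that reaches it at a time with $t+j\ge2$. Up to that time $V$ is constant. Since jumps cannot be consecutive, this part of the solution contains a flow interval of positive length. On that interval $p\equiv0$, so $\nabla\Psi(q)=0$ and $V=\min\Psi$. Hence $\max_KV=\min\Psi$, which gives $K\subset\mathcal Q^*\times\{0\}\times[0,2T_0]$.

Finally, $|q|<r$ on $K$, so the data of $\HR$ and $\HHB$ agree on $K$. Definition~\ref{def:sim} involves the data only at accumulation points. It therefore holds for $\HHB$ as well.
\end{proof}

By Proposition~\ref{prop:noise}(b), whichever fast step sizes are paired with these slow step sizes, there are data $\mathbf d_k=\nabla\Psi+v_k$ satisfying Assumption~\ref{ass:data} for which the two-timescale recursion of \cite[Sec.~V]{CT} is almost surely unbounded.

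\section*{Appendix}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

Two standard facts \cite{AC} are used for inclusions whose right-hand side is outer semicontinuous and locally bounded, with nonempty convex values. Locally uniform limits of solutions are solutions. If there is no state constraint and the growth is at most linear, solutions exist on $[0,\infty)$.

Spaces of paths carry the topology of locally uniform convergence. For a path $p$ and a real time $t$, the \emph{history} $p_t$ is defined by $p_t(s):=p(t+s)$, $s\le0$. We identify $\T:=\R/\Z$ with a circle of length one in $\R^2$. A \emph{clock} is a path $\vartheta$ in $\T$ with $\dot\vartheta=1$.

The first lemma provides the feedback law for Theorem~\ref{thm:general}. The envelope in its proof is a causal variant of the regularization in \cite{LL}.

\begin{lemma}\label{lem:search}
Let Assumption~\ref{ass:family} hold, and take $R>0$ with $Y\subset R\Ball$. There are moduli $\rho\le2R$ and $\sigma_1$, and an operator $\Ocal$, with the following properties. The operator maps a clock $\vartheta$ and continuous paths $y$ in $Y$ and $r$ in $[0,2R]$, defined on $(-\infty,0]$ or on $\R$, to a path $\Ocal[\vartheta,y,r]$ in $Y$.
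\begin{enumerate}
\item[(i)] $\Ocal$ is causal and continuous, it commutes with time shifts, and all of its outputs have modulus $\sigma_1$.
\item[(ii)] Let $g\in\Gcal$ and let $x:(-\infty,0]\to X$ be $S$-Lipschitz. If $y=\Ocal[\vartheta,y,r]$ and $r=\rho(|g(x,y)|)$ on $(-\infty,0]$, then $y=\lambda_g(x)$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness and uniqueness of the zero, $(g,x)\mapsto\lambda_g(x)$ is uniformly continuous, and $|y-\lambda_g(x)|\to0$ uniformly as $|g(x,y)|\to0$. Passing to concave majorants gives a modulus $\rho\le2R$ with
\begin{equation}\label{eq:rho}
|y-\lambda_g(x)|\le\rho(|g(x,y)|)\qquad\forall(g,x,y)\in\Gcal\times X\times Y .
\end{equation}
It also gives a modulus $\sigma$ for all paths $\lambda_g(x(\cdot))$ with $g$ and $x$ as in (ii). Enlarge $\sigma$ so that it is unbounded.

\emph{The envelope.} For a continuous scalar path $q$ with $|q|\le3R$, define
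\[
I[q](t):=\inf_{s\ge0}\{q(t-s)+\sigma(s)\},\qquad
E[q](t):=\sup_{s\ge0}\{I[q](t-s)-\sigma(s)\}.
\]
Both take values in $[-3R,3R]$. Since $\sigma$ is unbounded, $s$ may be restricted to a fixed compact interval, so $E$ is a continuous operator. For $h\ge0$, subadditivity gives $I[q](t+h)\le I[q](t)+\sigma(h)$, and $E[q]$ inherits this inequality. Subadditivity also gives $E[q](t+h)\ge E[q](t)-\sigma(h)$. Thus $E[q]$ has modulus $\sigma$, whatever $q$ is.

Suppose that $\lambda$ is a scalar path with modulus $\sigma$ and $q\ge\lambda$. Then $E[q]\ge I[q]\ge\lambda$. Suppose also that every interval of length $\delta$ contains a time at which $q\le\lambda+\epsilon$. Then $I[q]\le\lambda+\epsilon+2\sigma(\delta)$. Since $\lambda(t-s)-\sigma(s)\le\lambda(t)$, it follows that
\begin{equation}\label{eq:envelope}
E[q]\le\lambda+\epsilon+2\sigma(\delta).
\end{equation}

\emph{The scan.} For $l\ge0$ let $\Delta_l:=6R\,2^{-l}$. Choose $\mu_l\in(0,\Delta_l/8]$ such that, on $\Gcal\times X\times Y$,
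\begin{equation}\label{eq:mu}
|y-\lambda_g(x)|\le\mu_l\quad\Longrightarrow\quad|y-\lambda_g(x)|+\rho(|g(x,y)|)\le\Delta_l/8 .
\end{equation}
Choose $\delta_l\in(0,1)$ with $8\sqrt m\,\sigma(\delta_l)\le\mu_l$. Next choose pairwise disjoint finite sets $T_l\subset\T$ and maps $e_l:T_l\to[0,1]^m$ such that the values of $e_l$ on each arc of length $\delta_l$ form a $\mu_l/(2\Delta_0)$-net of $[0,1]^m$. To do so, divide $\T$ into arcs of length at most $\delta_l/2$, and assign a copy of a finite net to unused points of each arc.

The sets $(0,\Delta_l]\times T_l$ form a locally finite family of disjoint closed subsets of $(0,\infty)\times\T$. By Tietze's theorem, there is a continuous $P:(0,\infty)\times\T\to[0,1]^m$ with $P(\Delta,\vartheta)=e_l(\vartheta)$ on the $l$th set. The product $\Delta P(\Delta,\vartheta)$ extends continuously by zero to $\Delta=0$. Define
\begin{gather*}
\overline y_i:=E[y_i+r],\qquad\underline y_i:=-E[-y_i+r],\qquad\Delta:=\max_{1\le i\le m}|\overline y_i-\underline y_i|,\\
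\Ocal[\vartheta,y,r]:=\proj_Y\bigl(\underline y+\Delta P(\Delta,\vartheta)\bigr).
\end{gather*}
The output is a fixed continuous function of $(\underline y,\overline y,\vartheta)$. This triple ranges over a compact set and has a fixed modulus. Property (i) follows.

\emph{Exactness.} In the setting of (ii), write $\lambda:=\lambda_g(x(\cdot))$. By \eqref{eq:rho}, $\pm y_i+r\ge\pm\lambda_i$, so $\underline y_i\le\lambda_i\le\overline y_i$. We show by induction that $\Delta\le\Delta_l$ on $(-\infty,0]$ for every $l$. This holds for $l=0$.

Assume it for $l$. Take an interval of length $\delta_l$ and a time $t'$ in it. Then $\lambda(t')=\underline y(t')+\Delta(t')e$ for some $e\in[0,1]^m$. The interval contains a time $t$ with $\vartheta(t)\in T_l$ and $|e_l(\vartheta(t))-e|\le\mu_l/(2\Delta_0)$. Between $t'$ and $t$, the paths $\underline y$, $\Delta$, and $\lambda$ change by at most $\sqrt m\,\sigma(\delta_l)$, $2\sigma(\delta_l)$, and $\sigma(\delta_l)$, respectively. As $\proj_Y$ is nonexpansive and fixes $\lambda(t)$,
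\[
|y(t)-\lambda(t)|\le|\underline y(t)+\Delta(t)e_l(\vartheta(t))-\lambda(t)|\le4\sqrt m\,\sigma(\delta_l)+\mu_l/2\le\mu_l .
\]
By \eqref{eq:mu}, $\pm y_i+r\le\pm\lambda_i+\Delta_l/8$ at time $t$. The interval was arbitrary and $2\sigma(\delta_l)\le\Delta_l/8$. Hence \eqref{eq:envelope} gives $\overline y_i\le\lambda_i+\Delta_l/4$ and $\underline y_i\ge\lambda_i-\Delta_l/4$ everywhere, so $\Delta\le\Delta_{l+1}$. We conclude that $\Delta\equiv0$ and $y=\lambda$.
\end{proof}

The second lemma stores a history in a clock and two Lipschitz coordinates. Its use of shifted grids and rapidly decreasing weights is in the spirit of \cite{Kolmogorov}.

\begin{lemma}\label{lem:memory}
Let $\Pcal$ be a nonempty compact set of continuous paths $(-\infty,0]\to\T\times\R^{2m}$ whose first component is a clock. Suppose that $p_t\in\Pcal$ for all $p\in\Pcal$ and $t\le0$. There are a nonempty compact set $K_0\subset\T\times\R^2$, with points $\chi=(\vartheta,\nu_0,\nu_1)$, and a continuous map $H:K_0\to\Pcal$ such that:
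\begin{enumerate}
\item[(i)] If $\chi:(-\infty,0]\to K_0$ is continuous and its first component is a clock, then $H(\chi(t))=H(\chi(0))_t$ for all $t\le0$.
\item[(ii)] Let $\chi^0\in K_0$, and let $p$ be a path on $\R$ with $p_0=H(\chi^0)$ and $p_t\in\Pcal$ for all $t$. Then there is a Lipschitz curve $\chi:[0,\infty)\to K_0$ from $\chi^0$ with $H(\chi(t))=p_t$, $\dot\vartheta=1$, and $|\dot\nu_0|,|\dot\nu_1|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\ge1$, let $\|\cdot\|_l$ be the supremum over $[-l,0]$. Choose a finite $4^{-l}$-net $\{p^{l,a}:0\le a<N_l\}$ of $\Pcal$ for $\|\cdot\|_l$. Put $c_l:=\prod_{j=1}^l(4N_j)^{-1}$, with $c_0:=1$. Then
\begin{equation}\label{eq:weights}
\sum_{j>l}c_jN_j\le c_l/3\qquad\forall l\ge0 .
\end{equation}
For $i\in\{0,1\}$, consider the grid $i/3+2^{-l}\Z$ in $\T$. Let $d_{i,l}(\vartheta)$ be the distance from $\vartheta$ to this grid, and let $s_{i,l}(\vartheta)\in[0,2^{-l})$ be the time since a clock at $\vartheta$ last met it. The grids are nested, so $d_{i,l}$ is nonincreasing in $l$. Since $1/3$ is not dyadic, for each $\vartheta$ there is an $i$ with $d_{i,l}(\vartheta)>0$ for all $l$.

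Let $p\in\Pcal$ have clock value $\vartheta$ at time $0$. A \emph{labeling} of $p$ is a family of digits $a_{i,l}\in\{0,\dots,N_l-1\}$ such that
\begin{equation}\label{eq:label}
d_{i,l}(\vartheta)>0\quad\Longrightarrow\quad\bigl\|p_{-s_{i,l}(\vartheta)}-p^{l,a_{i,l}}\bigr\|_l\le4^{-l}.
\end{equation}
Every $p$ has a labeling. The labeled paths form a compact set in the product topology, because $\{d_{i,l}>0\}$ is open and $s_{i,l}$ is continuous on it. The \emph{code} of a labeled path is $(\vartheta,\nu_0,\nu_1)$, where
\[
\nu_i:=\sum_{l\ge1}c_l\,a_{i,l}\,d_{i,l}(\vartheta).
\]
The code depends continuously on the labeled path. Let $K_0$ be the compact set of all codes.

The code determines each digit with $d_{i,l}(\vartheta)>0$. Indeed, suppose that two digit sequences with the same $i$ and $\vartheta$ differ at such a level, and let $l$ be the first level at which they differ. Then $d_{i,l}(\vartheta)>0$. By \eqref{eq:weights} and monotonicity in $l$, the two values of $\nu_i$ differ by at least $\frac23c_ld_{i,l}(\vartheta)$. By compactness, the digit $a_{i,l}$ has a closed graph as a function on $K_0\cap\{d_{i,l}>0\}$, so it is locally constant there.

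It now follows from \eqref{eq:label} that two paths with the same code differ by at most $2\cdot4^{-l}$ on $[-l,-2^{-l}]$ for every $l$. They are therefore equal. Let $H(\chi)$ be the path with code $\chi$. The map $H$ has a compact graph and is continuous.

For (i), fix $s<t_0<0$, and consider the continuous function $\psi(t):=H(\chi(t))(s-t)$ on $[t_0,0]$. Take $l\ge|s|$ with $2^{-l}<t_0-s$. The times at which the clock meets the grid $2^{-l}\Z$ divide $[t_0,0]$ into at most $|t_0|2^l+2$ pieces. In the interior of one piece, the digit $a_{0,l}$ has a constant value $a$. The last grid time $t'$ is also constant there, and $s-t'\in[-l,0]$. By \eqref{eq:label}, $|\psi(t)-p^{l,a}(s-t')|\le4^{-l}$ on the piece. Summing over the pieces gives
\[
|\psi(0)-\psi(t_0)|\le2\,(|t_0|2^l+2)\,4^{-l}.
\]
Letting $l\to\infty$ yields $H(\chi(t_0))(s-t_0)=H(\chi(0))(s)$. This proves (i), the case $s=t_0$ following by continuity.

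For (ii), start from a labeling with code $\chi^0$. Keep the digit $a_{i,l}$ constant between the times at which the clock meets its grid. At each such time $t'\ge0$, replace it by the index of a net element within $4^{-l}$ of $p_{t'}$. This gives a labeling of $p_t$ for every $t\ge0$; let $\chi(t)$ be its code. A digit changes only when its factor $d_{i,l}$ vanishes, so the $l$th term of $\nu_i$ is $c_lN_l$-Lipschitz in $t$. By \eqref{eq:weights}, $\nu_i$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By Proposition~\ref{prop:GT}, $K:=\omega(\phi)$ is compact and weakly invariant for $\HST$, and $K\subset X\times Z$. Each point $(x,\tau,\zeta)\in K$ is reached by solutions in $K$ after arbitrarily long hybrid times. There are three cases.

\emph{Case $\tau=0$.} Flowing for a positive time makes $\tau$ positive, so the point is reached by a jump and $x\in G(D)$. By Assumption~\ref{ass:slow}, $\{x\}\times\R^m$ misses $D$ and lies in $C$. Thus $x\in C_{\rm R}$, and the point is not in $\hat D$.

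\emph{Case $0<\tau<1$.} A flow interval that ends at the point has length at most $-\log(1-\tau)$. Hence some solution in $K$ reaches the point by flowing from the end of a jump. Measure $t$ from that jump. Then $\tau(t)=1-e^{-t}$, and variation of constants gives $|\zeta(t)|\le c\,\tau(t)$, where $c$ bounds $\bar A+Bg(X\times Y)$. For $t>0$, the path $w:=\zeta/\tau$ is therefore bounded, lies in $W$, and satisfies
\[
\tau\dot w=\dot\zeta-(1-\tau)w\in-w+A(w)+Bg(x,\Pi(w)).
\]
The new time $s:=\log(e^t-1)$ satisfies $ds/dt=1/\tau$ and tends to $-\infty$ as $t\downarrow0$. In this time, $w$ is a bounded solution of \eqref{eq:tracker} on a left half-line, and $|dx/ds|\le\tau S\le S$. Exactness gives $\Pi(\zeta/\tau)=\lambda_g(x)$ at the given point.

\emph{Case $\tau=1$.} Before reaching the point, the solutions have $\tau\equiv1$ and do not jump. The Arzel\`a--Ascoli theorem gives a flow in $K$ on $(-\infty,0]$ that ends at the point. Exactness gives the same conclusion, and the first claim is proved.

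By the first case and compactness, there is a $\tau_*>0$ such that $\tau\ge\tau_*$ on $K\cap\hat D$. Hence $\hat\Pi=\{\lambda_g(x)\}$ on that set, and item 2 of Definition~\ref{def:sim} for $\phi$ implies item 2 for $\phi_s$ and $\HR$.

It remains to verify item 1. Let $f_k$ be the $x$-component of the bounded sequence associated with $\phi$, and write $\phi_k=(x_k,\tau_k,\zeta_k)$. Define the compact set
\[
\Gamma:=\{(x,f):x\in C_{\rm R},\ f\in F(x,\lambda_g(x))\}.
\]
The three cases show that all accumulation points of $x_k$ lie in $C_{\rm R}$. They also show that, for each $\eta>0$, the distance from $(x_k,f_k)$ to $\Gamma$ tends to zero along the indices with $\tau_k\ge\eta$. A diagonal argument gives $\eta_k\to0$ such that this distance tends to zero along the indices with $\tau_k\ge\eta_k$. For these indices put $f_k':=f_k$. For the other indices, called \emph{exceptional}, take a point $x'$ of $C_{\rm R}$ nearest to $x_k$ and choose $f_k'\in F(x',\lambda_g(x'))$. Then $\{f_k'\}$ is bounded, and all accumulation points of $(x_k,f_k')$ lie in $\Gamma$.

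We finish by showing that $f_k'-f_k$ is negligible. Fix $T>0$. Let $k\le l$ belong to one flow interval, with $t_l-t_k\le T$. The $\tau$-component of Definition~\ref{def:sim} and Gronwall's inequality give
\[
\tau_l=1-(1-\tau_k)e^{-(t_l-t_k)}+o(1),
\]
uniformly as $k\to\infty$. Late jumps start where $\tau\ge\tau_*-o(1)$ and end where $\tau=o(1)$, so they are separated by durations of at least $\tau_*/2$. A late window of duration $T$ thus contains a bounded number of jumps. Moreover, $\liminf\tau_k\ge0$. The same formula then shows that an exceptional index in the window lies within duration $o(1)$ of a jump or of the start of the window. The exceptional steps in the window therefore have total duration $o(1)$. Since $f_k'-f_k$ is bounded, it is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulator}]
Let $a_k\in\bar A$ be the vector in \eqref{eq:step} at the $(k+1)$st flow step, and let $c$ bound $|a_k+Bg(x_k,y_k)|$. By \eqref{eq:KC}, some $N$ bounds all sums $|\sum_{i=k+1}^lh_iBv_{f,i}|$ with $t_l-t_k\le2$. Over a stretch of flow of duration $t\le2$, the recursion \eqref{eq:zeta} weights the terms $h_iBv_{f,i}$ by nondecreasing factors in $[0,1]$. Summation by parts gives
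\[
|\zeta_{\rm end}|\le e^{-t}|\zeta_{\rm start}|+c+N .
\]
Each flow interval can be cut into stretches with durations in $[1,2]$ and at most one shorter final stretch. Jumps set $\zeta$ to zero. Hence $\zeta$ is bounded.

Let $f_{s,k}\in F(x_k,y_k)$ be the velocity used by the simulator, and take the bounded sequence
\[
f_k:=\bigl(f_{s,k},\ 1-\tau_k,\ -\zeta_k+a_k+Bg(x_k,y_k)\bigr).
\]
The errors in Definition~\ref{def:sim} are $(v_s,0,Bv_f)$, which are negligible. Consider a subsequence along which $(x_k,\tau_k,\zeta_k,y_k,a_k,f_k)$ converges. The limit of $(x_k,y_k)$ lies in $C$. If $\tau_k\to0$, the flow condition follows from $\hat\Pi=Y$ and $\hat A=\bar A$.

Otherwise $w_k$ converges to some $w\in W$, and $y_k\to\Pi(w)$. In \eqref{eq:step} we then have $\alpha\to0$ and $\alpha|u|\to0$, because \eqref{eq:KC} implies $h_kv_{f,k}\to0$. The solutions used in hold steps therefore stay in neighborhoods of $w$ that shrink to $\{w\}$. For either kind of step, outer semicontinuity and convexity give $\lim a_k\in A(w)$. This proves item 1. Item 2 holds because every jump of the simulator is a jump of \eqref{eq:ST}.
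\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $R$, $\rho$, $\sigma_1$, and $\Ocal$ from Lemma~\ref{lem:search}.

\emph{Reading the input.} There are $N>0$ and a modulus $\sigma_2$ with the following property. If $g\in\Gcal$, $x$ is an $S$-Lipschitz path in $X$, and $y$ is a path in $Y$ with modulus $\sigma_1$, then $g(x,y)$ is bounded by $N$ and has modulus $\sigma_2$. Among the paths $(-\infty,0]\to N\Ball$, let $\mathcal U$ consist of those with modulus $\sigma_2$, and let $\mathcal L$ consist of the $2N$-Lipschitz ones. Both sets are compact. The filter
\[
(\mathcal Fu)(t):=\int_{-\infty}^te^{s-t}u(s)\,ds
\]
maps $\mathcal U$ continuously and injectively into $\mathcal L$. It is therefore a homeomorphism onto a closed subset. By Tietze's theorem, there is a continuous $\mathcal R:\mathcal L\to[0,2R]$ with
\begin{equation}\label{eq:readout}
\mathcal R(\mathcal Fu)=\rho(|u(0)|)\qquad\forall u\in\mathcal U .
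\end{equation}

\emph{Runs.} Call a continuous path $(\vartheta,b,y)$, defined on $(-\infty,0]$ or on $\R$, a \emph{run} if $\vartheta$ is a clock, $b_t\in\mathcal L$ for all $t$, and
\[
y=\Ocal[\vartheta,y,r],\qquad\text{where } r(t):=\mathcal R(b_t).
\]
Let $\Pcal$ be the set of runs on $(-\infty,0]$. By Lemma~\ref{lem:search}(i), $\Pcal$ is compact and contains every history of every run.

For fixed $\vartheta$ and $b$, the map $y\mapsto\Ocal[\vartheta,y,r]$ is a continuous self-map of the compact convex set of $Y$-valued paths with modulus $\sigma_1$. The Schauder--Tychonoff theorem shows that $\Pcal\ne\emptyset$.

Runs can also be continued. Take a run in $\Pcal$, and any continuation of $b$ to $\R$ that is $2N$-Lipschitz and bounded by $N$. Consider the $Y$-valued continuations of $y$ that have modulus $\sigma_1$ on $[0,\infty)$. They form a nonempty compact convex set, which $y\mapsto\Ocal[\vartheta,y,r]$ maps into itself by causality. A fixed point gives a run on $\R$.

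\emph{The tracker.} Apply Lemma~\ref{lem:memory} to $\Pcal$. Let $H_b(\chi)$ and $H_y(\chi)$ be the $b$- and $y$-components of $H(\chi)(0)$. With $w=(z,b,\chi)\in\R^m\times\R^m\times\R^4$, define
\begin{gather*}
W:=\{(z,b,\chi):\chi\in K_0,\ b=H_b(\chi)\},\qquad\Pi(w):=H_y(\chi),\\
\dot z=-z+u,\qquad\dot b\in-b+N\Sgn(z-b),\qquad\dot\vartheta=1,\qquad(\dot\nu_0,\dot\nu_1)\in[-1,1]^2 .
\end{gather*}
Since $K_0$ is compact, adding and subtracting $\chi$ puts these dynamics in the form \eqref{eq:tracker} with bounded $A$. Items 1 and 2 of Definition~\ref{def:tracker} hold.

For item 3, fix a point of $W$ and a constant input, and solve the inclusion for $(z,b)$ on $[0,\infty)$. The bound $|b|\le N$ is preserved, and $|\dot b|\le2N$. Continue the run $H(\chi)$ with this $b$, and let $\chi(t)$ be the curve from Lemma~\ref{lem:memory}(ii). Then $(z,b,\chi)$ is a solution in $W$.

\emph{Exactness.} Let $g\in\Gcal$, and let $x$ and $w$ be as in the definition of exactness. By Lemma~\ref{lem:memory}(i), the paths $b$ and $y:=\Pi(w)$ are the corresponding components of the run $H(\chi(0))$. In particular, $y$ has modulus $\sigma_1$, so $u:=g(x,y)$ lies in $\mathcal U$. Since $z$ is bounded, $z=\mathcal Fu$. Since $|u|\le N$,
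\[
\tfrac{d}{dt}|z-b|^2\le-2|z-b|^2 ,
\]
and boundedness on $(-\infty,0]$ forces $b=z$. Now \eqref{eq:readout} gives $r(t)=\mathcal R(b_t)=\rho(|u(t)|)$ for all $t\le0$. Lemma~\ref{lem:search}(ii) yields $y=\lambda_g(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Lemma~\ref{lem:simulator} gives an asymptotic simulation of $\HST$. Apply Theorems~\ref{thm:transfer} and~\ref{thm:general} to it, and then apply Proposition~\ref{prop:GT} to $\HR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The map $A=\{-\xi-\varphi(z)\}\times2L\Sgn z\times M\Sgn\xi$ is outer semicontinuous, convex-valued, and bounded on the stated set $W$. The balls for $\xi$ and $y$ are invariant under \eqref{eq:explicit} and under Euler steps with $\alpha\le1$. Thus \eqref{eq:explicit} is a tracker. Assumption~\ref{ass:contract} and $M\ge R$ make $g$ a fast field.

Take a bounded solution on $(-\infty,0]$ with $u=g(x,y)$. We have $|u|\le\beta(M+R)$ and $|\dot u|\le\beta(S+2M)$, so $|u|+|\dot u|\le L$. It follows that $\frac d{dt}|z|\le-|z|+3L$, and boundedness gives $|z|\le3L$. Thus $p:=\varphi(z)$ satisfies $|p|p=81Lz$. With $e:=u-\xi$,
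\[
\dot z=-z+e-p,\qquad\dot e=-e+d,\qquad d\in u+\dot u-2L\Sgn z .
\]
Here $|d|\le3L$ and $\langle p,d\rangle\le-L|p|$. Adapting the Lyapunov function of \cite{CZM}, let
\[
V:=\tfrac23|p|^3-|p|\langle p,e\rangle+\tfrac23|e|^3 .
\]
Young's inequality gives $V\ge|e|^3/3$. As a function of $(z,e)$, $V$ is continuously differentiable, with $\nabla_zV=81L(p-e)$ and $\nabla_eV=2|e|e-|p|p$. Writing $\delta:=|e-p|$, we obtain
\[
\dot V=-\bigl(|p|^3-2|p|\langle p,e\rangle+2|e|^3\bigr)-81L\delta^2+|p|\langle p,d\rangle+2\bigl\langle|e|e-|p|p,\,d\bigr\rangle .
\]
The first bracket is nonnegative, because $2a^2b\le a^3+2b^3$ for $a,b\ge0$. Also, $\bigl||e|e-|p|p\bigr|\le\delta(2|p|+\delta)$. Therefore
\[
\dot V\le-81L\delta^2-L|p|^2+12L\delta|p|+6L\delta^2\le-3L\delta^2-\tfrac12L|p|^2 .
\]
Along the bounded solution, $V$ is at most a constant times $\delta^2+|p|^2$. Hence $\dot V\le-cV$ for some $c>0$. Boundedness on $(-\infty,0]$ forces $V\equiv0$, so $\xi=g(x,y)$.

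Now let $\lambda:=\lambda_g(x(\cdot))$ and $U:=\|y-\lambda\|$. At almost every time with $U>0$, we have $\dot U=\langle\gamma,\dot y-\dot\lambda\rangle$, where $\gamma$ is a subgradient of $\|\cdot\|$ at $y-\lambda$. It satisfies $|\gamma|\le\beta$ and $\langle\gamma,y-\lambda\rangle=U$. The subgradient inequality and Assumption~\ref{ass:contract} give
\[
\langle\gamma,\xi\rangle\le-\mu U\le-(\mu/\beta)|\xi| ,
\]
and in particular $\xi\ne0$. Since $\dot y-\dot\lambda=-(y-\lambda)-\lambda-\dot\lambda+M\xi/|\xi|$,
\[
\dot U\le-U+\beta(R+\beta S)-M\mu/\beta\le-U .
\]
At almost every time with $U=0$, we have $\dot U=0$. Boundedness forces $U\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
(a) Put $\eps_i:=h_{s,i}/h_{f,i}$. Cut a window $k+1,\dots,l$ of slow duration at most $T$ into blocks whose fast durations lie in $[1,2]$, except that the last may be shorter. By summation by parts, a block with first index $i$ contributes at most $\eps_i\,o(1)$ to the sum in \eqref{eq:KC} for the slow steps, uniformly as $k\to\infty$. For each block after the first, $\eps_i$ is at most the slow duration of the preceding block. The total is at most $(\eps_{k+1}+T)\,o(1)$.

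(b) Since $kh_{f,k}\to\infty$, there are even integers $n_l\ge2^{l+1}$, $l\ge1$, such that $n_{l+1}>2n_l$ and $h_{f,k}\ge4^l/k$ for $k>n_l/2$. Let $v_1$ be symmetric, with $|v_1|=2^{-l}n_l$ with probability $1/n_l$ for each $l$, and $v_1=0$ otherwise. Then $\E|v_1|=1$. For $n_l/2<k\le n_l$, the event $\{h_{f,k}|v_k|\ge2^l\}$ has probability at least $1/n_l$. These events are independent, and each $l$ contributes at least $1/2$ to the sum of their probabilities. The Borel--Cantelli lemma gives the first claim. If $(x_k,y_k)$ were bounded, the recursion would make $h_{f,k}v_k$ bounded, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ergodic}]
For these step sizes, $h_i-h_{i+1}=h_ih_{i+1}$. Summation by parts then shows that a sequence in a normed space is negligible whenever its Ces\`aro means tend to zero.

Let $e_k:=\mathbf g_k-g$, let $\|\cdot\|$ be the supremum norm on $X'\times Y$, and let $\osc_\gamma e$ be the largest change of $e$ between points at distance at most $\gamma$. The Ces\`aro means of an integrable stationary ergodic sequence in a separable Banach space converge almost surely to its expectation \cite[Sec.~4.2]{Krengel}. Thus, outside one null set, the sequences
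\begin{equation}\label{eq:three}
e_k,\qquad\|e_k\|-\E\|e_1\|,\qquad\osc_\gamma e_k-\E\osc_\gamma e_1\quad(\gamma>0\text{ rational})
\end{equation}
are all negligible. Fix such a realization and a solution as in the statement.

Let $D':=D\cap(X'\times Y)$. By Assumption~\ref{ass:slow}, $G(D')$ and the projection of $D'$ onto $\R^n$ are disjoint compact sets. Since $F$ is bounded on $X'\times Y$ and $v_s$ is negligible, late jumps are separated by a fixed positive duration. Fix $T>0$, and let $J$ bound the number of jumps in a late window of duration $T+1$.

Fix $\eta\in(0,1/2)$ and a rational $\gamma>0$. In both trackers, $y$ is a continuous function of a group of coordinates that range over a compact set and on which $B$ vanishes. When $\tau_k\ge\eta$, a flow step moves these coordinates by at most a constant times $h_{k+1}/\eta$. Hence the following holds for all small $\delta>0$: on a late block of duration at most $2\delta$, with no jump and with $\tau\ge\eta$, the pair $(x_k,y_k)$ varies by at most $\gamma$.

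Cut a late window of duration at most $T$ into at most $T/\delta+1$ blocks of duration at most $2\delta$. A late step with $\tau<\eta$ starts within duration $2\eta$ after a jump. So the blocks that contain a jump or such a step have total duration at most $J(2\eta+4\delta)$. On these blocks, use $|v_{f,k}|\le\|e_k\|$. On each other block, evaluate all the $e_k$ at the first point of the block, at a cost of at most $\osc_\gamma e_k$ per term. By \eqref{eq:three}, the upper limit of the supremum in \eqref{eq:KC} for $v_f$ is at most
\[
J(2\eta+4\delta)\,\E\|e_1\|+T\,\E\osc_\gamma e_1 .
\]
Let $\delta\to0$, and then $\eta,\gamma\to0$. The last term tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
If (a) holds, the closure of $\Theta$ is compact by the Arzel\`a--Ascoli theorem, and Theorem~\ref{thm:general} gives (b).

Assume (b), and fix a rule for choosing hold steps. Run the tracker from a fixed initial point with $\tau\equiv1$ and $u=o_{k+1}-y_k$. For data as in (c), this is a solution of \eqref{eq:simulator} with $C=\R^{n+m}$, $D=\emptyset$, $F\equiv S\Ball$, and $v_s=0$. By Lemma~\ref{lem:simulator} and Theorem~\ref{thm:transfer}, $(x_k,w_k)$ is bounded and all its accumulation points satisfy $\Pi(w)=\theta(x)$. This gives (c).

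Assume (c), and suppose that $\Theta$ is not equicontinuous at some $x_*\in X$. Then there are $\theta_i'\in\Theta$, $a_i\to x_*$ in $X$, and $\epsilon>0$ with $|\theta_i'(a_i)-\theta_i'(x_*)|\ge6\epsilon$. Pass to a subsequence along which $\theta_i'(x_*)$ converges. For each $i$, choose $j\ge i$ with $|\theta_i'(a_j)-\theta_i'(x_*)|\le1/i$, and put $\theta_i:=(\theta_j'-\theta_i')/2$ and $\bar x_i:=a_j$. By convexity and symmetry, $\theta_i\in\Theta$ and $0\in\Theta$. After discarding finitely many terms,
\[
\theta_i(x_*)\to0,\qquad\bar x_i\to x_*,\qquad|\theta_i(\bar x_i)|\ge2\epsilon .
\]

Construct data in phases. In phase $i$, the observations are $o_{k+1}=\theta_i(x_k)$. The sequence $x_k$ waits at $x_*$ for a duration of at least one, travels along the segment to $\bar x_i$ and back as fast as the speed bound allows, and repeats this cycle. If the phase never ended, the data would satisfy the conditions of (c) for $\theta_i$, with only finitely many nonzero errors. Hence $|y_k|\ge\epsilon$ at some visit to $\bar x_i$. End the phase at the next return to $x_*$. By causality, later phases do not change this value of $y_k$.

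The resulting observations are bounded and tend to zero along the waiting periods. The durations of the excursions tend to zero, and at most $T+2$ excursions meet a window of duration $T$. Thus $\{o_k\}$ is negligible, and the data satisfy the conditions of (c) for $\theta=0$. Yet $|y_k|\ge\epsilon$ infinitely often. This contradiction proves (a).
\end{proof}

\end{document}
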